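# Sharp Error Propagation for Learned Micro Solvers in a Coupled Multiscale Method for Rough-Wall Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ström, Tornberg and Öktem replace the micro solver in a heterogeneous multiscale method (HMM) for rough-wall Stokes flow by a neural operator. They show that a mean square loss $\delta^2$ causes a macroscopic error of order $\sqrt\delta$. Their analysis keeps the microscopic boundary data fixed, assumes alignment and Lipschitz conditions, and tunes the number of micro problems. We analyse the coupled iteration itself, with a safeguard that keeps the slip amount positive, and without the alignment and Lipschitz conditions. For micro domains of size $H$ and spacing $h$, the exact iteration is a contraction. Learning changes the flow by $O(H\delta)$ in $L^2$ and by $O(H\delta/\sqrt h)$ in $H^1$, and both bounds are attained. Under the original hypotheses, we also improve the uniform error of the slip amount from $\delta^{1/2}$ to $\delta^{2/3}$, which is the best exponent those hypotheses allow.

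## 1. Introduction

Seen from a distance, a rough wall acts on a viscous fluid like a smooth wall with a Navier slip condition. Homogenization identifies the *slip amount* when the roughness is periodic [9] or random and stationary [4]. For other walls, Carney and Engquist [6] compute it with an HMM. The macroscopic flow supplies boundary data to small Stokes problems along the wall, and these return local slip amounts to the macroscopic problem. They observe that this loop settles quickly, and they analyse it for periodic roughness.

Ström, Tornberg and Öktem [13] write each local slip amount as a quotient of two linear functionals of the boundary data. They train a network to predict the two *Riesz representors* from the geometry. To state their main result, let $\gamma$ be the distance from the rough wall to the averaging line, and let $\gamma_2,\gamma_3$ be the height and width of a micro domain. For a smooth wall $\Gamma$ and a relative mean square loss $\delta^2$, put $\Lambda=|\Gamma|/\gamma_3$ and $\sigma\simeq\delta\gamma_2/\gamma$. For a suitable number $N$ of micro problems, [13, Theorem 5.7 and Proposition 5.8] give

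$$
\mathbb E\sup_\Gamma|\tilde\alpha-\alpha|\le C\gamma\sqrt{\Lambda\sigma},\qquad \mathbb E\,|u_{\tilde\alpha}-u_\alpha|_{H^1}\le C\sqrt{\Lambda\sigma}.\tag{1.1}
$$

Here $\alpha$ and $\tilde\alpha$ are the exact and learned slip amounts, and the second bound takes both to be comparable to $\gamma$.

For $\gamma_2\simeq\gamma_3$, the velocity bound is of order $\sqrt{\delta/\gamma}$, so it grows as the roughness becomes finer. It also leaves out the feedback from the macroscopic flow to the micro problems. Finally, it assumes that the representors are aligned with the boundary data. That assumption is motivated in [13] by a periodic model problem, and it excludes points where the shear vanishes.

Learned local solvers for elliptic problems are analysed in [5, 10, 11]. Estimates for Stokes flow that are uniform in the friction coefficient are given in [1]. These works do not treat the coupled wall law, and we know of no earlier improvement of (1.1).

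### 1.1. Outline and Contributions

Our main result, Theorem 3.4, compares the $k$th learned iterate $\tilde u^k$ with the HMM solution $u^*$ obtained from exact micro solvers at the same nodes. This is the coupling error measured in [13, Section 6]. We prove that $u^*$ exists and is unique, and that

$$
\Big(\mathbb E\big[\|\tilde u^k-u^*\|_{L^2}^2+h\,|\tilde u^k-u^*|_{H^1}^2\big]\Big)^{1/2}\le C\big(H\delta+4^{-k}\gamma\big).
$$

The hypotheses concern the geometry, the reconstruction, the scales and the loss. No independence is required, $N$ does not depend on $\delta$, and the wall shear may change sign. Theorem 3.5 gives matching lower bounds. Theorem 3.6 returns to the setting of (1.1), where it replaces the two bounds by $C\gamma(\Lambda\sigma^2)^{1/3}$ and, for smooth domains, $C\gamma^{1/2}\sigma$.

The proof has three ingredients.

- A comparison principle for the macro problem. It extends to curved walls the known reduction of plane Stokes flow over a flat wall to a scalar problem with doubled slip length [3].
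- Estimates for the micro problem that are uniform in the roughness. They rest on the $L^2$ theory of [7, 8, 12].
- An inequality for clipped quotients. The slip amount is ill-conditioned only where the shear is small, and there it has little effect on the flow.

Section 2 describes the method, Section 3 contains the error analysis, and Section 4 discusses its limits. The PDE estimates are proved in the appendix.

## 2. The Coupled Flow Problem

Fix a constant $M\ge2$. The constants $C,c>0$ and the small number $\theta>0$ depend only on $M$ and on the macroscopic data $\Omega,\Gamma,g$ below. Decreasing $\theta$ does not change $C$ or $c$. We write $A\simeq B$ if $cB\le A\le CB$.

### 2.1. Macro Problem

Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain. The smooth wall $\Gamma$ is a union of components of $\partial\Omega$, and $\Gamma_D=\partial\Omega\setminus\Gamma$ is nonempty. Let $\nu$ be the outer normal, $J$ the rotation by $\pi/2$, $\tau=J\nu$ and $u_\tau=u\cdot\tau$. Let $g$ be smooth data on $\Gamma_D$ with zero net flux.

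For continuous $\alpha>0$, we denote by $u_\alpha$ the weak solution of

$$
-\Delta u+\nabla\pi=0,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u+\alpha(\tau\cdot\partial_\nu u)\tau=0\ \text{ on }\Gamma,\qquad u=g\ \text{ on }\Gamma_D .
$$

The *wall shear* is $T_\alpha=(u_\alpha)_\tau/\alpha$. The no-slip solution $u_0$ and its shear $T_0=-\tau\cdot\partial_\nu u_0$ are smooth.

Besides $|w|_{H^1}=\|\nabla w\|_{L^2(\Omega)}$, we use the norm

$$
\|w\|_*=\|w\|_{L^2(\Omega)}+\sup_{0\le t\le t_0}\|w\|_{L^2(\Gamma^t)},\qquad \Gamma^t=\{x\in\overline\Omega:\operatorname{dist}(x,\Gamma)=t\},
$$

where $t_0>0$ is small and fixed. The errors in [13] are measured on the curves $\Gamma^t$.

### 2.2. Micro Problem

Choose nodes $x_1,\dots,x_N$ that divide $\Gamma$ into arcs of length between $h/2$ and $h$. Near $x_n$, use Cartesian coordinates $(s,y)$ with axes $\tau(x_n)$ and $-\nu(x_n)$, and with origin within distance $MH^2$ of $x_n$. The averaging line is $\ell_n=[-H,H]\times\{0\}$.

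**Setting 1.** The micro domain $Y_n$ has the following properties.

1. It is a Lipschitz domain with connected boundary, contained in $B(x_n,MH)\cap\{y>-\gamma-\epsilon\}$. The Lipschitz character of $H^{-1}Y_n$ is bounded by $M$.
2. The rough wall contains the graph of an $M$-Lipschitz function $\varphi_n\colon[-3H,3H]\to[-\gamma-\epsilon,-\gamma]$, and
$$Y_n\cap\{|s|<3H,\ y<3H\}=\{|s|<3H,\ \varphi_n(s)<y<3H\}.$$

Thus $\epsilon$ bounds the local variation in the height of the wall. No periodicity or stationarity is assumed. We use the following known result.

**Theorem 2.1** ([7, 8]; see [12] for a treatment that includes the plane). *Let $\xi$ be Lipschitz data on $\partial Y_n$ with zero net flux, and let $\chi\in H^1(Y_n)$ be the Stokes flow with trace $\xi$. Its nontangential maximal function satisfies $\|\chi^*\|_{L^2(\partial Y_n)}\le C\|\xi\|_{L^2(\partial Y_n)}$. The constant depends only on the aperture and on the Lipschitz character of $H^{-1}Y_n$.*

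The solution map therefore extends to the Hilbert space of $L^2(\partial Y_n)$ data with zero net flux. The Riesz representors $r_{n,1},r_{n,2}$ are the elements of this space with

$$
\langle r_{n,1},\xi\rangle=\int_{\ell_n}\chi_1\,ds,\qquad \langle r_{n,2},\xi\rangle=-\int_{\ell_n}\partial_y\chi_1\,ds,
$$

where $\chi_1$ is the $s$-component of $\chi$. Unmarked norms are those of $L^2(\partial Y_n)$.

### 2.3. Reconstruction Operator

Call a field $u\in H^1(\Omega)\cap C(\overline\Omega)$ *admissible* if it is divergence free and $u\cdot\nu=0$ on $\Gamma$. The macro solutions used below are admissible by Lemma 5.2.

**Setting 2.** The operator $R_n$ maps admissible fields linearly to continuous data on $\partial Y_n$ with zero net flux. It satisfies $R_nu=u$ on $\partial Y_n\cap\Omega$, $R_nu=0$ on the rough wall, and

$$
|R_nu|\le M\max_{\Gamma\cap\overline Y_n}|u|\quad\text{on }\partial Y_n\setminus\Omega .
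$$

These are the conditions of [13, Setting 1], together with linearity and a stability bound. For a box with straight sides, one can extend $u$ from the point $z$ where a side meets $\Gamma$ by $(1-t)(1-3t)u(z)$. Here $t\in[0,1]$ runs linearly from $z$ to the rough wall.

### 2.4. Compression Operator

The mean velocity and mean shear on $\ell_n$ are

$$
p_n(u)=\frac{\langle r_{n,1},R_nu\rangle}{2H},\qquad q_n(u)=-\frac{\langle r_{n,2},R_nu\rangle}{2H}.
$$

The slip amount of [6, 13] is $p_n/q_n$. A small mean square loss does not prevent a predicted quotient from being negative, so we add a safeguard.

Let $\Pi$ be the nearest-point projection onto $I=[\gamma/M,M\gamma]$. For a threshold $\mu\in[0,1]$, put

$$
S(p,q)=\gamma+\frac{|q|}{\max(|q|,\mu)}\big(\Pi(p/q)-\gamma\big),\qquad S(p,0)=\gamma .
$$

Then $S$ takes values in $I$, and $S(p,q)=p/q$ whenever $p/q\in I$ and $|q|\ge\mu$. Let $\mathcal I$ be piecewise linear interpolation in arc length. For $a\in I^N$, write $u_a=u_{\mathcal Ia}$.

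### 2.5. Method Summary

Let $\tilde r_{n,1},\tilde r_{n,2}\in L^2(\partial Y_n)$ be the predicted representors, and let $\tilde p_n,\tilde q_n$ be the corresponding functionals. One step of the exact and of the learned method is given by the maps $\Phi,\tilde\Phi\colon I^N\to I^N$,

$$
\Phi_n(a)=S\big(p_n(u_a),q_n(u_a)\big),\qquad \tilde\Phi_n(a)=S\big(\tilde p_n(u_a),\tilde q_n(u_a)\big).
$$

**Assumption 1.** Settings 1 and 2 hold, and

$$
\epsilon+H^2\le M\gamma,\qquad \gamma\le\theta\min(h,H),\qquad h+H\le\theta,\qquad \mu+\min_\Gamma|T_0|\ge\sqrt{h+H}.
$$

The bound on $H^2$ keeps the straight line $\ell_n$ within $O(\gamma)$ of $\Gamma$. The last condition can always be met by taking $\mu=\sqrt{h+H}$. If $T_0$ has no zeros, one may take $\mu=0$. The micro domains may overlap.

The wall and the predictions may be random, in which case Assumption 1 is required almost surely. The loss hypothesis of [13] is

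$$
\mathbb E\frac{\|\tilde r_{n,1}-r_{n,1}\|^2}{\|r_{n,1}\|^2}\le\delta^2,\qquad \mathbb E\frac{\|\tilde r_{n,2}-r_{n,2}\|^2}{\|\tilde r_{n,2}\|^2}\le\delta^2\qquad\text{for all }n.\tag{2.1}
$$

It implies $\mathbb E\delta_n^2\le4\delta^2$, where

$$
\delta_n=\sum_{m=1}^2\frac{\|\tilde r_{n,m}-r_{n,m}\|}{\max(\|r_{n,m}\|,\|\tilde r_{n,m}\|)} .
$$

The same holds if both denominators in (2.1) contain the exact representors, as they do in training.

## 3. Error Analysis

We weight the slip error at a node by the local shear,

$$\omega_n=|T_0(x_n)|+\mu .$$

Under Assumption 1, $\sqrt{h+H}\le\omega_n\le C$. For $e\in\mathbb R^N$, let $\|e\|_2=(h\sum_ne_n^2)^{1/2}$ and $\|e\|_\infty=\max_n|e_n|$. Note that $hN\simeq1$.

### 3.1. A Stability Estimate for the Macro Problem

The square root in (1.1) comes from taking a supremum over the wall. The first proposition shows that an $L^2$ norm of the slip error suffices.

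**Proposition 3.1.** *(a) If $\gamma\le\theta$ and $\alpha,\beta\colon\Gamma\to I$ are continuous, then*

$$
\|u_\beta-u_\alpha\|_*+\gamma^{1/2}|u_\beta-u_\alpha|_{H^1}\le C\|\beta-\alpha\|_{L^2(\Gamma)} .
$$

*(b) Let Assumption 1 hold and let $a,a'\in I^N$. Put $w=u_{a'}-u_a$, $e_n=\omega_n|a_n'-a_n|$ and $m_n=\max_{\overline Y_n\cap\overline\Omega}|w|$. Then*

$$
\|w\|_*+h^{1/2}|w|_{H^1}\le C\|e\|_2,\qquad \|w\|_{L^\infty(\Omega)}\le C\|e\|_\infty,\tag{3.1}
$$

$$
\|m\|_2\le C(1+H/h)^{1/2}\|e\|_2,\tag{3.2}
$$

$$
\|w_\tau-T_0\,\mathcal I(a'-a)\|_{L^2(\Gamma)}\le C(\gamma/h)^{1/2}\|e\|_2.\tag{3.3}
$$

*Proof.* See Section 5.3. ∎

### 3.2. Estimates for a Single Micro Problem

We compare the micro solution with the shear flow $U_n=T_0(x_n)(y+\gamma)_+\,\tau(x_n)$.

**Proposition 3.2.** *Let Assumption 1 hold. For every admissible $w$ and every $a\in I^N$,*

$$
\|r_{n,1}\|+\gamma\|r_{n,2}\|\le CH^{1/2},\tag{3.4}
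$$

$$
|p_n(w)|+\gamma|q_n(w)|\le C(\gamma/H)^{1/2}\max_{\overline Y_n\cap\overline\Omega}|w|,\tag{3.5}
$$

$$
\max_{\partial Y_n}|R_nu_a-U_n|\le C(\gamma\omega_n+H^2),\qquad \max_{\partial Y_n}|R_nu_a|\le CH\omega_n,\tag{3.6}
$$

$$
|q_n(u_a)-T_0(x_n)|\le C(\gamma/H)^{1/2}\log(H/\gamma)\,\omega_n,\tag{3.7}
$$

$$
|p_n(u_a)-\gamma T_0(x_n)|\le C\gamma\big((\gamma/H)^{1/2}+(\epsilon/\gamma)^{1/2}\big).\tag{3.8}
$$

*Proof.* See Section 5.4. ∎

The next lemma takes the place of alignment. It needs no lower bound on the perturbed denominator.

**Lemma 3.3.** *For all real $p,q,p',q'$,*

$$
\max(|q|,\mu)\,|S(p,q)-S(p',q')|\le|p-p'|+3M\gamma|q-q'| .
$$

*Proof.* Let $t=\Pi(p/q)$ and $t'=\Pi(p'/q')$, with the value $\gamma$ when the denominator is zero. We first show that

$$|q|\,|t-t'|\le|p-p'|+M\gamma|q-q'|.\tag{3.9}$$

If $qq'\le0$, this follows from $|q|\le|q-q'|$. Otherwise we may assume $q,q'>0$. If $t>t'$, then $t$ is not the left endpoint of $I$ and $t'$ is not the right one. Hence $p\ge tq$ and $p'\le t'q'$, so that
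$$p-p'\ge(t-t')q+t'(q-q').$$
If $t<t'$, these three inequalities are reversed. In both cases (3.9) follows.

Now put $k=\max(|q|,\mu)$ and write $|q|=k\vartheta$ with $\vartheta\in[0,1]$. Define $k',\vartheta'$ in the same way. Then
$$S(p,q)-S(p',q')=\vartheta(t-t')+(\vartheta-\vartheta')(t'-\gamma).$$
The number $k(\vartheta-\vartheta')=|q|-|q'|+\vartheta'(k'-k)$ has modulus at most $2|q-q'|$. Multiply by $k$ and use (3.9). ∎

### 3.3. Combining the Estimates

**Theorem 3.4.** *There are $\theta,C_0,C>0$, depending only on $\Omega,\Gamma,g,M$, such that under Assumption 1 the number $\lambda=C_0(\gamma/\min(h,H))^{1/2}$ is at most $1/4$ and the following statements hold.*

*(i) The map $\Phi$ is a contraction with constant $\lambda$ in each of the norms $\|\omega a\|_2$ and $\|\omega a\|_\infty$. In particular, it has a unique fixed point $a^*\in I^N$. Write $u^*=u_{a^*}$.*

*(ii) For any predictions and any $\tilde a^0\in I^N$, let $\tilde a^{k+1}=\tilde\Phi(\tilde a^k)$ and $\tilde u^k=u_{\tilde a^k}$. Then*

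$$
\|\tilde u^k-u^*\|_*+h^{1/2}|\tilde u^k-u^*|_{H^1}\le CH\Big(\frac1N\sum_{n=1}^N\delta_n^2\Big)^{1/2}+C\gamma\lambda^k,
$$

$$
\|\tilde u^k-u^*\|_{L^\infty(\Omega)}\le CH\max_n\delta_n+C\gamma\lambda^k .
$$

*(iii) If the loss satisfies (2.1), then*

$$
\Big(\mathbb E\big[\|\tilde u^k-u^*\|_*^2+h\,|\tilde u^k-u^*|_{H^1}^2\big]\Big)^{1/2}\le C\big(H\delta+\gamma\lambda^k\big).
$$

*Proof.* For small $\theta$, (3.7) gives $|q_n(u_a)|+\mu\ge\omega_n/2$. Therefore

$$\max(|q_n(u_a)|,\mu)\ge\omega_n/4\qquad\text{for all }a\in I^N.\tag{3.10}$$

Take $a,a'\in I^N$ and use the notation of Proposition 3.1(b). Lemma 3.3, (3.10) and (3.5) yield

$$
\omega_n|\Phi_n(a')-\Phi_n(a)|\le C\big(|p_n(w)|+\gamma|q_n(w)|\big)\le C(\gamma/H)^{1/2}m_n.\tag{3.11}
$$

Part (i) follows from (3.2) and the second bound in (3.1).

We next show that

$$|\tilde\Phi_n(a)-\Phi_n(a)|\le CH\delta_n\qquad\text{for all }a\in I^N.\tag{3.12}$$

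If $\delta_n>1/2$, this holds because both values lie in $I$ and $\gamma\le H$. If $\delta_n\le1/2$, then $\|\tilde r_{n,m}-r_{n,m}\|\le2\delta_n\|r_{n,m}\|$. By (3.4) and $|\partial Y_n|\le CH$, every admissible $u$ then satisfies

$$
|\tilde p_n(u)-p_n(u)|+\gamma|\tilde q_n(u)-q_n(u)|\le C\delta_n\max_{\partial Y_n}|R_nu|.\tag{3.13}
$$

For $u=u_a$, the right side is at most $C\delta_nH\omega_n$ by (3.6). Lemma 3.3 and (3.10) give (3.12), since the factor $\omega_n$ cancels.

The bound (3.12) is uniform in $a$, so it applies to $\tilde a^k$ even though this vector depends on all the predictions. For $j\in\{2,\infty\}$ we obtain

$$
\|\omega(\tilde a^{k+1}-a^*)\|_j\le\lambda\|\omega(\tilde a^k-a^*)\|_j+CH\|(\delta_n)\|_j .
$$

Hence $\|\omega(\tilde a^k-a^*)\|_j\le CH\|(\delta_n)\|_j+C\gamma\lambda^k$, and (3.1) proves (ii). Squaring and taking expectations proves (iii). ∎

**Remark 1.** The learned iteration need not converge for these bounds to hold. Any fixed point of $\tilde\Phi$ satisfies them without the term $\gamma\lambda^k$.

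### 3.4. A Matching Lower Bound

The analysis in [13] concerns nonvanishing shear and $\epsilon\ll\gamma$. In that regime the safeguard does not alter the exact method, and the rates in Theorem 3.4(iii) are optimal.

**Theorem 3.5.** *Suppose that $T_0$ has no zeros. Let Assumption 1 hold with $\mu=0$, $\epsilon\le\theta\gamma$ and $\theta$ sufficiently small.*

*(i) For all $a\in I^N$, we have $\Phi_n(a)=p_n(u_a)/q_n(u_a)\in[7\gamma/8,9\gamma/8]$. Thus $u^*$ solves the unmodified HMM problem.*

*(ii) For every $0<\delta\le\gamma/H$, there are predictions with $\tilde r_{n,2}=r_{n,2}$ and $\|\tilde r_{n,1}-r_{n,1}\|\le\delta\|r_{n,1}\|$ for which the learned iteration converges to a flow $\tilde u$ with*

$$
\|\tilde u-u^*\|_{L^2(\Omega)}\ge cH\delta,\qquad |\tilde u-u^*|_{H^1}\ge cH\delta\,h^{-1/2}.
$$

*Proof.* Here $\omega_n=|T_0(x_n)|\simeq1$, so (i) follows from (3.7) and (3.8).

*Construction.* Put $t=c_1H\delta$, where $c_1\le1/8$ is chosen below. Define $a'\in I^N$ by letting $a_n'-a_n^*$ alternate between $0$ and $t$, except across at most one arc on each component of $\Gamma$. With $\xi_n=R_nu_{a'}$, set

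$$
\tilde r_{n,1}=r_{n,1}+2H\,q_n(u_{a'})\big(a_n'-\Phi_n(a')\big)\frac{\xi_n}{\|\xi_n\|^2}.
$$

Then $\tilde\Phi(a')=a'$.

By Theorem 3.4(i), $|a_n'-\Phi_n(a')|\le Ct$. The set $\partial Y_n\cap\{y\ge3H\}$ has length at least $6H$, and $|\xi_n|\ge cH$ on it by (3.6). So $\|\xi_n\|\ge cH^{3/2}$. Pairing $r_{n,1}$ with the constant data $\tau(x_n)$ gives $2H$, so $\|r_{n,1}\|\ge cH^{1/2}$. The relative error of $\tilde r_{n,1}$ is therefore at most $Ct/H$, which is at most $\delta$ for small $c_1$.

Since $\tilde q_n=q_n$ and $\delta\le\gamma/H$, (3.13) shows that (3.11) also holds for $\tilde\Phi$, with a larger constant. Hence $\tilde\Phi$ is a contraction for small $\theta$, and $\tilde u=u_{a'}$.

*Lower bounds.* Let $w=\tilde u-u^*$ and $b_0=T_0\,\mathcal I(a'-a^*)$. By (3.3),

$$\|w_\tau-b_0\|_{L^2(\Gamma)}\le C\theta^{1/2}t.\tag{3.14}$$

In particular, $\int_\Gamma w_\tau T_0\ge ct$. Let $\Theta$ be a smooth extension of $T_0$, and let $\rho$ be smooth with $\rho=0$ and $\partial_\nu\rho=1$ on $\partial\Omega$. The field $\phi=J\nabla(\rho^2\Theta/2)$ is divergence free and vanishes on $\partial\Omega$, where $\partial_\nu\phi=\Theta\tau$. Thus

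$$
0=\int_\Omega\nabla w:\nabla\phi=\int_\Gamma w_\tau T_0-\int_\Omega w\cdot\Delta\phi,
$$

which gives $\|w\|_{L^2(\Omega)}\ge ct$.

Let $\mathcal A$ replace a function by its mean on each arc between consecutive nodes. Since $T_0$ varies by $O(h)$ on an arc, $\|b_0-\mathcal Ab_0\|_{L^2(\Gamma)}\ge ct$. By (3.14), the same bound holds for $w_\tau$ with a smaller $c$. The double integral form of the $H^{1/2}$ seminorm and the trace theorem give

$$
\|w_\tau-\mathcal Aw_\tau\|_{L^2(\Gamma)}\le Ch^{1/2}\|w_\tau\|_{H^{1/2}(\Gamma)}\le Ch^{1/2}|w|_{H^1}.
$$

This proves the second lower bound. ∎

### 3.5. The Interpolation Error for Prescribed Boundary Data

We now drop Assumption 1 and estimate the quantities in (1.1). The following conditions are contained in the hypotheses of [13, Theorem 5.7].

**Setting 3.** The random slip amount satisfies $0<\alpha\le M\gamma$ and $\operatorname{Lip}(\alpha)\le M\gamma/\gamma_3$. At each node, with prescribed data $\xi_n$,

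$$
\alpha(x_n)=-\frac{\langle r_{n,1},\xi_n\rangle}{\langle r_{n,2},\xi_n\rangle},\qquad \tilde\alpha_n=-\frac{\langle\tilde r_{n,1},\xi_n\rangle}{\langle\tilde r_{n,2},\xi_n\rangle}.
$$

The loss satisfies (2.1), and almost surely

$$
|\langle r_{n,1},\xi_n\rangle|\ge\eta_1\|r_{n,1}\|\|\xi_n\|>0,\qquad |\langle\tilde r_{n,2},\xi_n\rangle|\ge\eta_2\|\tilde r_{n,2}\|\|\xi_n\|>0 .
$$

The function $\tilde\alpha$ is obtained from $(\tilde\alpha_n)$ by a linear interpolation operator. This operator has norm at most $M$ in the maximum norm, and its error on a Lipschitz function $f$ is at most $M\operatorname{Lip}(f)|\Gamma|/N$.

Put $\Lambda=|\Gamma|/\gamma_3\ge1$ and $\sigma=\delta(\eta_1^{-1}+\eta_2^{-1})$. The values of $\eta_1,\eta_2$ used in [13] give $\sigma\simeq\delta\gamma_2/\gamma$.

**Theorem 3.6.** *Assume Setting 3.*

*(i) If $\Lambda\sigma^2\le1$ and $N=\lceil(\Lambda/\sigma)^{2/3}\rceil$, then*
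$$\mathbb E\sup_\Gamma|\tilde\alpha-\alpha|\le C\gamma(\Lambda\sigma^2)^{1/3}.$$

*(ii) For every $\Lambda\ge1$ and $\sigma>0$ with $\Lambda\sigma^2\le1$, Setting 3 has an instance, with representors in an abstract Hilbert space, in which this error is at least $c\gamma(\Lambda\sigma^2)^{1/3}$ for every $N$.*

*(iii) Let the macro problem be as in Section 2.1, with $\gamma\le\theta$ and $\alpha\ge\gamma/M$. Let the nodes be spaced as in Section 2.2, and let $\beta=\mathcal I((\Pi\tilde\alpha_n)_n)$. Then, for every $N$,*

$$
\Big(\mathbb E\big[\|u_\beta-u_\alpha\|_*^2+\gamma\,|u_\beta-u_\alpha|_{H^1}^2\big]\Big)^{1/2}\le C\gamma(\sigma+\Lambda/N).
$$

*In particular, the $H^1$ error is $O(\gamma^{1/2}\sigma)$ for all $N\ge\Lambda/\sigma$.*

*Proof.* As in [13, Lemma 5.2], write $\tilde\alpha_n=\alpha(x_n)(1-A_n)(1-B_n)$ with

$$
A_n=\frac{\langle r_{n,1}-\tilde r_{n,1},\xi_n\rangle}{\langle r_{n,1},\xi_n\rangle},\qquad B_n=\frac{\langle\tilde r_{n,2}-r_{n,2},\xi_n\rangle}{\langle\tilde r_{n,2},\xi_n\rangle}.
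$$

By alignment and (2.1), $Z_n=|A_n|+|B_n|$ satisfies $\mathbb EZ_n^2\le\sigma^2$. Moreover, $|\tilde\alpha_n-\alpha(x_n)|\le M\gamma(Z_n+Z_n^2)$. Since $\mathbb E\max_nZ_n^2\le N\sigma^2$,

$$
\mathbb E\sup_\Gamma|\tilde\alpha-\alpha|\le C\gamma\big(\Lambda/N+\sqrt N\sigma+N\sigma^2\big).
$$

The stated choice of $N$ gives (i).

For (ii), let $\Gamma$ be a circle and let $X$ be uniformly distributed on it. Take $\eta_1=\eta_2=1/2$, $\delta=\sigma/4$, $t=(\Lambda\delta^2)^{1/3}<1/2$ and

$$\alpha(x)=\gamma+\gamma\big(t-\operatorname{dist}_\Gamma(x,X)/\gamma_3\big)_+ .$$

In the Hilbert space $\mathbb R$, set $\xi_n=1$, $r_{n,2}=\tilde r_{n,2}=-1$, $r_{n,1}=\alpha(x_n)$ and $\tilde r_{n,1}=\gamma$. The loss is at most $2t^3/(3\Lambda)\le\delta^2$. On the other hand, $\tilde\alpha\equiv\gamma$, so $\sup|\tilde\alpha-\alpha|=\gamma t$.

For (iii), $\alpha(x_n)\in I$ implies

$$|\Pi\tilde\alpha_n-\alpha(x_n)|\le M\gamma\min(1,Z_n+Z_n^2)\le2M\gamma Z_n .$$

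Hence $\mathbb E\|\beta-\alpha\|_{L^2(\Gamma)}^2\le C\gamma^2(\sigma+\Lambda/N)^2$, and Proposition 3.1(a) applies. ∎

## 4. Discussion and Outlook

The mean square loss controls the macroscopic flow linearly, even after the errors have passed repeatedly through the coupling. A fractional power of $\delta$ is unavoidable for the uniform slip error in Setting 3, but the $L^2$ and $H^1$ errors of the velocity do not inherit it.

The analysis has several limits. It is two-dimensional, and the velocity estimates require a smooth macro domain in which the slip wall does not meet the Dirichlet boundary. The coupled result requires micro domains of bounded aspect ratio, with the averaging line kept away from their sides. Outside the regime of Theorem 3.5, $u^*$ is the solution of the safeguarded method. The lower bounds are worst cases over all predictions with a given loss, and a particular network may do better. Finally, we have not estimated the model error between $u^*$ and the fully resolved flow.

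## 5. Appendix

### 5.1. Reduction to a Scalar Robin Problem

Let $d(x)=\operatorname{dist}(x,\partial\Omega)$, and define the curvature by $\partial_\tau\nu=\kappa\tau$. Let $V$ be the space of divergence-free $H^1$ fields that vanish on $\Gamma_D$ and are tangential on $\Gamma$. Each $f\in H^{1/2}(\Gamma)$ is the tangential trace of a unique Stokes flow $w\in V$, and $|w|_{H^1}\le C\|f\|_{H^{1/2}}$. We extend $f$ by zero to $\Gamma_D$ and write $\|f\|_\Gamma=\|f\|_{L^2(\Gamma)}$.

We use three classical facts.

- A nonnegative harmonic function $W$ on $B(x,r)$ satisfies $|\nabla W(x)|\le2W(x)/r$. If $F$ and $W$ are harmonic in $\Omega$ and $|F|\le W$, applying this to $W\pm F$ gives $d|\nabla F|\le2W$.
- The harmonic extension $F$ of $f$ satisfies $\|F\|_{L^4(\Omega)}+\|F\|_*\le C\|f\|_\Gamma$.
- If $\psi\in H_0^2(\Omega)$, then $\|\psi\|_{W^{3,4}}\le C\|\Delta^2\psi\|_{W^{-1,4}}$ whenever the right side is finite [2].

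**Lemma 5.1.** *Let $w\in V$ be a Stokes flow, $f=w_\tau$, and $F$ the harmonic extension of $f$. If $W$ is harmonic in $\Omega$ and $|F|\le W$, then*

$$|w|\le C(W+d\,\|f\|_\Gamma).\tag{5.1}$$

*In particular, $\|w\|_*\le C\|f\|_\Gamma$. Moreover, there is a bounded operator $K\colon L^2(\Gamma)\to L^\infty(\Gamma)$ such that*

$$
\int_\Omega\nabla w:\nabla\phi=2\int_\Omega\nabla F\cdot\nabla G+\int_\Gamma(\kappa f+Kf)\,G\tag{5.2}
$$

*whenever $\phi\in V$ and $G\in H^1(\Omega)$ has trace $\phi_\tau$.*

*Proof.* By density, it suffices to derive (5.2) and the decomposition (5.3) below for smooth $f$.

Choose a smooth function $\rho$ equal to $-d+\kappa d^2/2$ near $\partial\Omega$, with $\kappa$ constant along normals. On $\partial\Omega$ we have $\rho=0$, $\nabla\rho=\nu$ and $\nabla^2\rho=\kappa\,\mathrm{Id}$. Hence the trace-free part $B$ of $\nabla^2\rho$ satisfies $|B|\le Cd$. Since $F$ is harmonic,

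$$
\Delta^2(\rho F)=F\Delta^2\rho+4\nabla\Delta\rho\cdot\nabla F+4B:\nabla^2F .
$$

Write $B:\nabla^2F=\nabla\cdot(B\nabla F)-(\nabla\cdot B)\cdot\nabla F$. Both $|F|$ and $d|\nabla F|$ are bounded by twice the harmonic extension of $|f|$. Therefore

$$\|\Delta^2(\rho F)\|_{W^{-1,4}}\le C\big(\|F\|_{L^4}+\|d\nabla F\|_{L^4}\big)\le C\|f\|_\Gamma .$$

Let $\psi_1\in H_0^2(\Omega)$ solve $\Delta^2\psi_1=-\Delta^2(\rho F)$. By Sobolev embedding, $\|\psi_1\|_{C^2(\overline\Omega)}\le C\|f\|_\Gamma$.

Since $w\cdot\nu=0$ on $\partial\Omega$, we can write $w=J\nabla\psi$, where $\psi$ is biharmonic and $\nabla\psi=f\nu$ on $\partial\Omega$. The function $\psi_2=\psi-\rho F-\psi_1$ is biharmonic with zero gradient on $\partial\Omega$. Such functions are determined by their constant values on the boundary components, so they form a finite-dimensional space of smooth functions. Testing the Stokes equations with $J\nabla\psi_2$ and integrating by parts gives

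$$
\|\nabla^2\psi_2\|_{L^2}^2=-\int_\Omega\nabla^2(\rho F+\psi_1):\nabla^2\psi_2=-\int_\Gamma f\,\partial_\nu^2\psi_2 .
$$

By equivalence of norms, $\|\nabla^2\psi_2\|_{L^\infty}\le C\|f\|_\Gamma$. With $Z=J\nabla(\psi_1+\psi_2)$, we have shown that

$$
w=J\nabla(\rho F)+Z,\qquad Z|_{\partial\Omega}=0,\qquad \|Z\|_{C^1(\overline\Omega)}\le C\|f\|_\Gamma.\tag{5.3}
$$

This implies (5.1). Taking for $W$ the harmonic extension of $|f|$ bounds $\|w\|_*$. Finally, on $\Gamma$ we have $\tau\cdot\partial_\nu w=2\partial_\nu F+\kappa f+\tau\cdot\partial_\nu Z$. Green's formula gives (5.2) with $Kf=\tau\cdot\partial_\nu Z$. ∎

For continuous $\beta\colon\Gamma\to I$ and $b\in L^2(\Gamma)$, let $w=\mathcal W_\beta b$ be the minimizer over $V$ of

$$
\mathcal E(\phi)=|\phi|_{H^1}^2+\int_\Gamma\beta^{-1}(\phi_\tau-b)^2 .
$$

It is a Stokes flow, characterized by

$$
\int_\Omega\nabla w:\nabla\phi+\int_\Gamma\beta^{-1}(w_\tau-b)\phi_\tau=0\qquad\text{for all }\phi\in V.\tag{5.4}
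$$

The inequality $\mathcal E(w)\le\mathcal E(0)$ and Lemma 5.1 give

$$\|w_\tau\|_\Gamma+\|w\|_*+\gamma^{1/2}|w|_{H^1}\le C\|b\|_\Gamma.\tag{5.5}$$

The weak form of the macro problem is $\int_\Omega\nabla u_\alpha:\nabla\phi+\int_\Gamma T_\alpha\phi_\tau=0$ for $\phi\in V$. Subtracting two such equations gives

$$u_\beta-u_\alpha=\mathcal W_\beta[(\beta-\alpha)T_\alpha],\tag{5.6}$$

and this also holds for $\alpha=0$.

Call $W$ a *barrier* if it is nonnegative and harmonic on the open $16M\gamma$-neighbourhood of $\overline\Omega$.

**Lemma 5.2.** *Let $\gamma\le\theta$. The field $w=\mathcal W_\beta b$ is continuous on $\overline\Omega$. If $W$ is a barrier and $|b|\le W$ on $\Gamma$, then*

$$|w|\le C\big(W+(\gamma+d)\|b\|_\Gamma\big)\quad\text{on }\overline\Omega .$$

*Proof.* By (5.2) and (5.4), the harmonic function $F$ satisfies, in the weak sense,

$$
(1+\beta\kappa)F+2\beta\,\partial_\nu F=b-\beta Kf\ \text{ on }\Gamma,\qquad F=0\ \text{ on }\Gamma_D .
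$$

Thus $\partial_\nu F\in L^2(\Gamma)$. Since $\Gamma$ and $\Gamma_D$ are disjoint and closed, $F\in H^{3/2}(\Omega)$, so $F$ is Hölder continuous. It follows that $d\nabla F\to0$ at the boundary, and $w$ is continuous by (5.3).

Put $\overline W=2(W+M\gamma\|Kf\|_{L^\infty})$. On $\Gamma$ we have $|\nabla\overline W|\le\overline W/(8M\gamma)$, and $\beta|\kappa|\le1/4$ for small $\theta$. Therefore

$$
(1+\beta\kappa)\overline W+2\beta\,\partial_\nu\overline W\ge\tfrac12\overline W\ge|b-\beta Kf| .
$$

The function $G=(\pm F-\overline W)_+$ vanishes on $\Gamma_D$. Using it as a test function gives

$$2\int_\Omega|\nabla G|^2+\int_\Gamma\beta^{-1}(1+\beta\kappa)G^2\le0 .$$

Hence $|F|\le\overline W$. Now apply (5.1) and (5.5). ∎

### 5.2. Barriers and the Wall Shear

Choose $r_0>0$ so that, for every $z\in\Gamma$, the open disc of radius $2r_0$ centred at $z''=z+2r_0\nu(z)$ misses $\overline\Omega$. For $16M\gamma\le r\le r_0$, put $z'=z+r\nu(z)$. In complex notation, let

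$$\zeta(x)=\frac{x-z'}{x-z''}.$$

Outside the closed disc with diameter $[z',z'']$, the function $\zeta$ is holomorphic and has positive real part. That disc has distance at least $r$ from $\overline\Omega$. Hence $\operatorname{Re}\zeta^{1/2}$ and $\operatorname{Re}\zeta^{-1}$ are barriers. On $\overline\Omega$ we have $|x-z''|\simeq1$ and $|x-z'|\simeq|x-z|+r$.

The choice $r=16M\gamma$ gives the barrier

$$A_z(x)=\operatorname{Re}\zeta^{1/2}\simeq(|x-z|+\gamma)^{1/2}.$$

The choice $r=h$, $z=x_j$ gives the barrier

$$
P_j(x)=h\operatorname{Re}\zeta^{-1}=h+h(2r_0-h)\,\frac{h+(x_j-x)\cdot\nu(x_j)}{|x-z'|^2}.
$$

Since $\partial\Omega$ is smooth, $|(x_j-x)\cdot\nu(x_j)|\le C(d(x)+|x-x_j|^2)$. For small $h$ it follows that

$$
P_j\ge c\ \text{ on }\Gamma\cap\overline B(x_j,h),\qquad P_j(x)\le Ch+\frac{Ch\,(h+d(x))}{(h+|x-x_j|)^2}\ \text{ on }\overline\Omega.\tag{5.7}
$$

**Lemma 5.3.** *Let $\gamma\le\theta$ and let $\alpha\colon\Gamma\to I$ be continuous. For $z\in\Gamma$ and $x\in\overline\Omega$,*

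$$|u_\alpha(x)-u_0(x)|\le C\gamma\big(|T_0(z)|+(|x-z|+\gamma)^{1/2}\big).\tag{5.8}$$

*In particular, $|T_\alpha|\le C$. If Assumption 1 holds and $\alpha=\mathcal Ia$ with $a\in I^N$, then*

$$|T_\alpha-T_0|\le C(\gamma/h)^{1/2}\big(|T_0|+h^{1/2}\big)\quad\text{on }\Gamma.\tag{5.9}$$

*Proof.* By (5.6), $u_\alpha-u_0=\mathcal W_\alpha[\alpha T_0]$. On $\Gamma$ we have $|\alpha T_0|\le C\gamma(|T_0(z)|+A_z)$, so Lemma 5.2 gives (5.8). Taking $x=z$ bounds $T_\alpha$.

For (5.9), let $w^\circ\in V$ be the smooth Stokes flow with $w^\circ_\tau=1$ on $\Gamma$. By (5.4), $w^\circ=\mathcal W_\alpha[1+\alpha\,\tau\cdot\partial_\nu w^\circ]$. Hence

$$
u_\alpha-u_0-\alpha(z)T_0(z)w^\circ=\mathcal W_\alpha b,\qquad b=\alpha T_0-\alpha(z)T_0(z)\,(1+\alpha\,\tau\cdot\partial_\nu w^\circ).
$$

For $x\in\Gamma$ we have $|\alpha(x)-\alpha(z)|\le C\gamma\min(1,|x-z|/h)\le C\gamma(|x-z|/h)^{1/2}$. Consequently,

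$$|b|\le C\gamma\big(h^{-1/2}|T_0(z)|+1\big)A_z .$$

Lemma 5.2, evaluated at $z$, gives $\alpha(z)|T_\alpha(z)-T_0(z)|\le C\gamma^{3/2}(h^{-1/2}|T_0(z)|+1)$. Divide by $\alpha(z)\ge\gamma/M$. ∎

### 5.3. Bounds for the Macro Error

*Proof of Proposition 3.1.* Part (a) follows from (5.5), (5.6) and $|T_\alpha|\le C$.

For (b), put $\alpha=\mathcal Ia$, $\beta=\mathcal Ia'$, $b=(\beta-\alpha)T_\alpha$ and $b_0=(\beta-\alpha)T_0$. Then $w=\mathcal W_\beta b$. On the two arcs adjacent to $x_j$ we have $|T_0|+h^{1/2}\le C\omega_j$. By (5.9), on the arc between neighbouring nodes $x_i$ and $x_j$,

$$
|b|+|b_0|+h|\partial_\tau b_0|+(h/\gamma)^{1/2}|b-b_0|\le C(e_i+e_j).\tag{5.10}
$$

Here the term containing $\partial_\tau T_0$ is controlled by $|\beta-\alpha|\le h^{-1/2}(e_i+e_j)$.

*Integral bounds.* By (5.10), $\|b\|_\Gamma\le C\|e\|_2$, so (5.5) bounds $\|w\|_*$. Interpolation between $L^2(\Gamma)$ and $H^1(\Gamma)$ gives $\|b_0\|_{H^{1/2}}^2\le Ch^{-1}\|e\|_2^2$. Let $\phi\in V$ be the Stokes flow with $\phi_\tau=b_0$. Then

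$$
\mathcal E(w)\le\mathcal E(\phi)\le C\|b_0\|_{H^{1/2}}^2+C\gamma^{-1}\|b-b_0\|_\Gamma^2\le Ch^{-1}\|e\|_2^2 .
$$

This proves the $H^1$ bound in (3.1). It also gives $\|w_\tau-b\|_\Gamma\le C(\gamma/h)^{1/2}\|e\|_2$, which together with (5.10) proves (3.3).

*Pointwise bounds.* By (5.7) and (5.10), $|b|\le C\sum_je_jP_j$ on $\Gamma$. Lemma 5.2 gives

$$|w|\le C\sum_je_jP_j+C\|e\|_2.\tag{5.11}$$

A disc of radius $R$ contains at most $C(1+R/h)$ nodes, and $|x-x_j|\ge d(x)$. Summing (5.7) over dyadic annuli therefore gives $\sum_jP_j\le C$ on $\overline\Omega$. This proves the $L^\infty$ bound in (3.1).

Put $P_{nj}=\max_{\overline Y_n\cap\overline\Omega}P_j$ and fix $j$. At most $C(1+H/h)$ nodes satisfy $|x_n-x_j|\le2M(H+h)$, and for these $P_{nj}\le C$. For the other nodes, (5.7) gives

$$P_{nj}\le Ch+Ch(h+H)|x_n-x_j|^{-2},$$

and these terms have a bounded sum. Hence $\sum_nP_{nj}\le C(1+H/h)$. By (5.11), the Cauchy–Schwarz inequality and $\sum_jP_j\le C$,

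$$m_n^2\le C\sum_jP_{nj}e_j^2+C\|e\|_2^2 .$$

Multiplying by $h$ and summing over $n$ proves (3.2). ∎

### 5.4. Bounds for the Line Averages

We drop the index $n$ and write $Q_k=\{|s|<kH,\ \varphi(s)<y<kH\}$ for $k=2,3$. For a field $v$, let $p[v]$ and $q[v]$ be the means of $v_1$ and $\partial_yv_1$ over $\ell$.

**Lemma 5.4.** *Let $v\in H^1(Q_2)$ vanish on the graph of $\varphi$ and solve the Stokes equations in $Q_2\cap\{y>-\gamma\}$. With $E=\|\nabla v\|_{L^2(Q_2)}$,*

$$|p[v]|\le C(\gamma/H)^{1/2}E,\qquad |q[v]|\le CH^{-1}\log(H/\gamma)\,E .$$

*Proof.* For the first bound, integrate $\partial_yv_1$ over the region between the graph and $\ell$. Its area is at most $2H(\gamma+\epsilon)\le CH\gamma$.

For the second, consider the rectangle $D=[-H,H]\times[0,H]$. Interior estimates on discs of radius $(y+\gamma)/2$ give

$$|\nabla v|\le CE/(y+\gamma),\qquad |\nabla\pi|=|\Delta v|\le CE/(y+\gamma)^2\qquad\text{in }D.$$

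Normalize the pressure by $\pi(0,H)=0$. Integrating along the top of $D$ and then downwards gives $|\pi|\le CE/(y+\gamma)$.

The field $(\partial_sv_1-\pi,\partial_yv_1)$ is divergence free. Its flux through the top and the sides of $D$ is at most $CE\log(H/\gamma)$ in modulus. Its flux through the bottom is $-2Hq[v]$. ∎

*Proof of Proposition 3.2.* **Step 1: the representors.** Let $\chi$ be the micro solution with data $\xi$. A point $(s,y)$ with $|s|\le2H$ and $|y|\le\gamma/2$ lies in the nontangential region of $(s,\varphi(s))$, for an aperture depending only on $M$. Theorem 2.1 gives

$$
\sup_{|y|\le\gamma/2}\|\chi(\cdot,y)\|_{L^2(-2H,2H)}\le C\|\xi\|,\qquad \|\chi\|_{L^2(Y)}\le CH^{1/2}\|\xi\|.\tag{5.12}
$$

For $x\in\ell$ we have the interior estimate $|\nabla\chi(x)|^2\le C\gamma^{-4}\int_{B(x,\gamma/2)}|\chi|^2$. Integrating along $\ell$ gives $\|\nabla\chi\|_{L^2(\ell)}\le C\gamma^{-1}\|\xi\|$. The Cauchy–Schwarz inequality on $\ell$ now proves (3.4).

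**Step 2: data that vanish on the wall.** Suppose that $\xi$ is continuous, has zero net flux and vanishes on the graph of $\varphi$. We claim that $\chi\in H^1(Q_2)$ vanishes on the graph and satisfies

$$
\|\nabla\chi\|_{L^2(Q_2)}\le CH^{-1}\|\chi\|_{L^2(Q_3)}\le CH^{-1/2}\|\xi\|\le C\max|\xi|.\tag{5.13}
$$

By approximation in $L^2(\partial Y)$, we may take $\xi$ to be Lipschitz. Write $\chi=J\nabla\psi$ in $Q_3$, with $\psi=0$ on the graph. Integration in $y$ gives $\|\psi\|_{L^2(Q_3)}\le CH\|\chi\|_{L^2(Q_3)}$.

Let $\eta$ be a cutoff at scale $H$ that equals one on $Q_2$ and vanishes near the top and the sides of $Q_3$. Testing with $J\nabla(\eta^4\psi)$ gives

$$
\int\eta^4|\nabla^2\psi|^2\le C\int\eta^2|\nabla^2\psi|\big(H^{-1}|\nabla\psi|+H^{-2}|\psi|\big).
$$

This proves the first inequality in (5.13). The others follow from (5.12) and $|\partial Y|\le CH$. Applying (5.13) and Lemma 5.4 to $\xi=Rw$ proves (3.5), because $(\gamma/H)\log(H/\gamma)\le C(\gamma/H)^{1/2}$.

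**Step 3: the reconstructed data.** Let $T=T_0(x_n)$. The no-slip condition and incompressibility give $\partial_su_0=0$ and $\partial_yu_0=T\tau(x_n)$ at $x_n$. On $\overline Y\cap\overline\Omega$ we therefore have

$$u_0=Ty\,\tau(x_n)+O(H^2),\qquad y\ge-CH^2,\qquad |u_a-u_0|\le C\gamma\omega,$$

where the last bound follows from (5.8) and $\omega\ge H^{1/2}$. Hence $|u_a-U|\le C(\gamma\omega+H^2)$ on this set, and $|u_a|\le C\gamma\omega$ on $\Gamma\cap\overline Y$.

On $\partial Y\setminus\Omega$ we have $y\le CH^2$, so $|U|\le C(\gamma\omega+H^2)$ there. Setting 2 gives $|Ru_a|\le C\gamma\omega$ on the same set. This proves the first bound in (3.6). The second follows from $|U|\le CH\omega$ and $H\le\omega$.

**Step 4: the averages.** Split the micro solution with data $Ru_a$ as $U+v'+v''$. Here $v'$ is the Stokes flow with data $Ru_a-U$, and $v''\in H_0^1(Y)$ is chosen so that $U+v''$ is a Stokes flow.

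The data of $v'$ vanish on the graph of $\varphi$. By (5.13) and (3.6), $\|\nabla v'\|_{L^2(Q_2)}\le C(\gamma\omega+H^2)$. Since $\int_Y\partial_yv_1''=0$,

$$
\|\nabla v''\|_{L^2(Y)}^2=-T\int_{Y\cap\{y>-\gamma\}}\partial_yv_1''=T\int_{Y\cap\{y<-\gamma\}}\partial_yv_1''\le C\omega(\epsilon H)^{1/2}\|\nabla v''\|_{L^2(Y)} .
$$

Thus $v=v'+v''$ satisfies the hypotheses of Lemma 5.4 with

$$E\le C\big(\gamma\omega+H^2+(\epsilon H)^{1/2}\omega\big).$$

Also $p[U]=\gamma T$ and $q[U]=T$. By Assumption 1, $H^2\le(M\gamma)^{1/2}H\le(M\gamma H)^{1/2}\omega$. Hence $E\le C(\gamma H)^{1/2}\omega$, which gives (3.7). Using $H^2\le M\gamma$ and $\omega\le C$ instead, we get $E\le C(\gamma+(\epsilon H)^{1/2})$, which gives (3.8). ∎
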